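# Quantum state tomography with confidence intervals valid for any rank and any number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood (MaxLike) tomography is often reported with the error bars $\pm2\sigma_{ML}$ that Six *et al.* derived from an asymptotic expansion of the Bayesian variance. These carry no coverage guarantee: near the boundary of the state space they can miss the true value half of the time, even for arbitrarily large data sets. We replace the expansion by non-asymptotic theorems. They hold for every state in dimension $d$ and every number $N$ of independent measurement records, discrete or continuous. The main one bounds the log-likelihood ratio at the true state by a quantity that depends neither on $N$ nor on the measurement, which removes the factor $\log N$ from the general likelihood regions. It yields explicit confidence intervals for all observables, given by the formula of Six *et al.* with a resolvent in place of a pseudo-inverse. It also yields a region whose asymptotic half-width at full rank is $(d+O(1))\sigma_{ML}$, the optimum for simultaneous coverage. We give a condition on the data under which the factor 2 is rigorously valid for one observable. Finally, we prove that the smallest factor turning the Bayesian standard deviation into a confidence interval for all states and measurements is $d^2+O(d)$.

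## I. Introduction

A tomographic reconstruction is useful only with a statement of how far it may lie from the state that was prepared. Consider $N$ copies of an unknown state $\bar\rho$ in the set $\mathcal D$ of density operators of dimension $d\ge2$. Each copy is measured, either by an instantaneous positive operator-valued measure (POVM) or by an imperfect monitoring of finite duration. In both cases [1], the log-likelihood is, up to a constant,

$$f(\rho)=\sum_{n=1}^N\log \operatorname{Tr}\big(\rho E^{(n)}\big),\tag{1}$$

where the adjoint state $E^{(n)}\ge0$ is computed from record number $n$. A MaxLike estimate $\rho_{ML}$ maximizes $f$ on $\mathcal D$, and it is frequently rank deficient.

Six *et al.* [1] applied Laplace's method to a log-likelihood $\Omega\bar f$, with $\bar f$ fixed and $\Omega\to\infty$. For the Bayesian variance of an observable $A$ they obtained the leading term

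$$\sigma^2_{ML}(A)=\operatorname{Tr}\big(A_\parallel\,\boldsymbol R^{-1}(A_\parallel)\big).\tag{2}$$

Here $A_\parallel$ is the component of $A$ tangent to the states of the same rank as $\rho_{ML}$, and $\boldsymbol R$ adds a boundary curvature term to the Fisher information. They proposed $\operatorname{Tr}(\rho_{ML}A)\pm2\sigma_{ML}(A)$ as a 95% confidence interval. Six and Rouchon [2] proved the expansion for every rank under non-degeneracy conditions, and Brunel [3] obtained boundary limits for general log-concave posteriors. These limits do not bound the probability of missing the true value at a given $N$. Near the boundary, Wilks' theorem fails [4], and Gaussian ellipsoids have been observed to lose almost all their coverage [5].

Regions with guaranteed coverage are known. Those of Christandl and Renner [6] and of Blume-Kohout [7] apply even to collective measurements, with thresholds of order $d^2\log N$. For independent measurements, Ref. [7] also announces, without derivation, an $N$-independent threshold of order $d^2\log d$. Other regions are built from outcome counts [8], from linear inversion [9, 10], or from confidence sequences [11]. For a measurement with $k$ outcomes, Agrawal's multinomial inequality [12] gives a likelihood threshold of order $k$, but $k$ is infinite for continuous records. For a one-parameter mixture with the true value at an endpoint, a sharp tail bound is due to Ming, Shen and Wang [13].

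We show here that, for every state, every $N$ and all independent measurements,

$$\mathbb E\,e^{\lambda\,(f(\rho_{ML})-f(\bar\rho))}\le(1-\lambda)^{-(d^2-1)},\qquad0<\lambda<1.\tag{3}$$

This is Agrawal's bound with the dimension of the model in place of $k-1$. We prove a stronger form whose exponent is optimal, and deduce a version of (2) with guaranteed coverage. No assumption is made on the rank, on the Fisher information or on the size of $N$.

The proof combines two known devices. One is the contraction of a convex set towards a point, used by Blum and Kalai for universal portfolios [14]. The other is the averaging of likelihood ratios over training subsamples [15, 16]. They fit together because, for the likelihood (1), contracting the state space is the same operation as randomly discarding records.

The next section states the likelihood bound and the resulting MaxLike intervals, and illustrates them on a qubit. The section after it treats intervals built from the Bayesian mean and variance. The theorems are proved in the appendices.

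## II. Finite-sample setting

### A. Measurement model

The $E^{(n)}$ are independent random non-negative operators of trace one. They need not have the same law. Our only other assumption is that $\operatorname{Tr}(\bar\rho E^{(n)})>0$ almost surely and that

$$\mathbb E\,\ell_n(\rho)\le1\quad\text{for all }\rho\in\mathcal D,\qquad\text{where }\ \ell_n(\rho)=\frac{\operatorname{Tr}(\rho E^{(n)})}{\operatorname{Tr}(\bar\rho E^{(n)})}.\tag{4}$$

When the measurement model is correct, (4) holds because $\ell_n(\rho)$ is a likelihood ratio.

Condition (4) also holds for an incorrect model, if the records are identically distributed and $\bar\rho$ denotes a maximizer of $\mathbb Ef$. Indeed, $t^{-1}\mathbb E\log(1+t(\ell_n(\rho)-1))\le0$ for $0<t\le1/2$, and monotone convergence as $t\downarrow0$ gives (4).

Fix a real space $\mathcal V$ of Hermitian operators containing $I$ and all possible adjoint states, and write $\dim\mathcal V=m+1$ with $m\ge1$. One can always take $m=d^2-1$. For a confidence level $1-\delta$, set

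$$\beta=\log(1/\delta),\qquad s=m+\sqrt{2m\beta}+\beta.\tag{5}$$

### B. Likelihood function at the true state

Let $\Delta(\rho)=f(\rho_{ML})-f(\rho)$. For $0<\lambda<1$, define

$$W_\lambda(\rho)=\max_{\tau\in\mathcal D}\ 2\sum_{n=1}^N\log\left(1-\lambda+\lambda\sqrt{\frac{\operatorname{Tr}(\tau E^{(n)})}{\operatorname{Tr}(\rho E^{(n)})}}\right),\tag{6}$$

with value $+\infty$ if a denominator vanishes. The sum is concave in $\tau$. Each term is a convex non-decreasing function of $-\log\operatorname{Tr}(\rho E^{(n)})$, so $W_\lambda$ is convex in $\rho$.

**Theorem 1.** *For every $N$ and every $0<\lambda<1$,*

$$\mathbb E\,e^{\lambda\Delta(\bar\rho)}\le\mathbb E\,e^{W_\lambda(\bar\rho)}\le(1-\lambda)^{-m}.\tag{7}$$

*Consequently each of the convex sets*

$$\mathcal C=\{\rho\in\mathcal D:\Delta(\rho)\le s\},\qquad\mathcal C_\lambda=\{\rho\in\mathcal D:W_\lambda(\rho)\le\beta-m\log(1-\lambda)\}$$

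*contains $\bar\rho$ with probability at least $1-\delta$.*

The right-hand side of (7) is the moment generating function of $\chi^2_{2m}/2$. In this sense $2\Delta(\bar\rho)$ is always dominated by Wilks' law with twice as many degrees of freedom.

### C. Quantum-state tomography

For a traceless Hermitian operator $X$, put

$$u_n(X)=\frac{\operatorname{Tr}(XE^{(n)})}{\operatorname{Tr}(\rho_{ML}E^{(n)})},\qquad\|X\|_{\boldsymbol F}^2=\sum_nu_n(X)^2.$$

This quadratic form is the observed Fisher information $\boldsymbol F$. Let $\mu$ be its smallest eigenvalue for the Frobenius product. Let $\kappa\le1$ be the smallest number such that $|u_n(X)|\le\kappa\|X\|_{\boldsymbol F}$ for all $n$ and $X$.

Optimality of $\rho_{ML}$ gives $\operatorname{Tr}(\rho\nabla f_{ML})\le\operatorname{Tr}(\rho_{ML}\nabla f_{ML})=N$ on $\mathcal D$. Hence $\Lambda=NI-\nabla f_{ML}$ satisfies $\Lambda\ge0$ and $\Lambda\rho_{ML}=0$. Set

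$$r=\sqrt{2s}+\kappa s,\qquad\epsilon=\min\big(1,\ r/\sqrt\mu\big),$$

with $\epsilon=1$ if $\mu=0$. Define a symmetric super-operator on all traceless Hermitian operators by

$$\operatorname{Tr}\big(X\boldsymbol R_\epsilon(X)\big)=\|X\|_{\boldsymbol F}^2+2\operatorname{Tr}\big(\Lambda X(\rho_{ML}+\epsilon I)^{-1}X\big).\tag{8}$$

Let $\sigma_\epsilon(A)\in[0,\infty]$ be the supremum of $\operatorname{Tr}(AX)$ on the unit ball of (8). For traceless $A$ and invertible $\boldsymbol R_\epsilon$, this means $\sigma_\epsilon^2(A)=\operatorname{Tr}(A\,\boldsymbol R_\epsilon^{-1}(A))$.

The super-operator $\boldsymbol R$ of (2) is obtained from (8) by two changes. The resolvent becomes the pseudo-inverse $\rho_{ML}^+$, and $X$ is restricted by $QXQ=0$, where $Q$ projects on $\ker\rho_{ML}$. We use the curvature coefficient of the Bloch-sphere formula of [1]. Its Eq. (11) is printed with an extra factor $1/2$.

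**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all Hermitian $A$,*

$$\big|\operatorname{Tr}(\bar\rho A)-\operatorname{Tr}(\rho_{ML}A)\big|\le r\,\sigma_\epsilon(A).\tag{9}$$

*If a data set with $\mu>0$ and $\ker\Lambda=\operatorname{ran}\rho_{ML}$ is repeated $\Omega$ times, then $r\to\sqrt{2s}$ and $\Omega\,[\sigma^2_\epsilon(A)-\sigma^2_{ML}(A)]\to0$ as $\Omega\to\infty$.*

Thus $\sigma_\epsilon$ reduces to (2) in the regime of [1, 2]. For fixed $\delta$ and $m=d^2-1$, the limiting factor is $\sqrt2\,d+O(1)$. The region $\mathcal C_\lambda$ removes the $\sqrt2$.

**Theorem 3.** *Let $\bar\rho>0$, and let all records come from one informationally complete POVM with finitely many outcomes, so that $m=d^2-1$. Almost surely, as $N\to\infty$, the extreme values of $\operatorname{Tr}(\rho A)$ on $\mathcal C_\lambda$ are*

$$\operatorname{Tr}(\rho_{ML}A)\pm(c_\lambda+o(1))\,\sigma_{ML}(A),\qquad c_\lambda^2=\frac{1+\lambda}{\lambda}\big(\beta-m\log(1-\lambda)\big),\tag{10}$$

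*uniformly in $A$. Moreover $c_{1/d}\le d+1+\beta/2$. No exponent smaller than $m$ makes the second inequality of (7) true for all $N$ and $\lambda$.*

In this regular case, $\|\bar\rho-\rho_{ML}\|_{\boldsymbol F}^2$ converges in law to $\chi^2_m$. Simultaneous intervals $\pm c\,\sigma_{ML}$ therefore need $c^2$ at least equal to the corresponding quantile, so $c\ge d-O(1)$. Validity for all states and all $N$ thus costs only a bounded additive term. For three qubits at 95%, the asymptotic minimum is $9.1$, while $\lambda=0.17$ gives $c_\lambda\approx10.1$.

For one observable chosen in advance, the factor of [1] can be recovered. Let $\nu$ be the distance from $\rho_{ML}$ to the boundary $\partial\mathcal D$, measured with $\|\cdot\|_{\boldsymbol F}$. It depends only on the data. Let $\Phi$ be the normal distribution function.

**Theorem 4.** *For $z>0$ and $0<\eta<1$ there is a constant $C$, depending only on $z$ and $\eta$, such that for every $A$,*

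$$\mathbb P\Big(\nu\ge Cd^2\ \text{ and }\ \big|\operatorname{Tr}\big((\bar\rho-\rho_{ML})A\big)\big|>z\,\sigma_{ML}(A)\Big)\le2\Phi(-z)+\eta.\tag{11}$$

Take $z=2$ and $\eta=\delta=0.002$. Report $\pm2\sigma_{ML}(A)$ when $\nu\ge Cd^2$, and the interval (9) otherwise. Since $2\Phi(-2)<0.046$, this rule has coverage at least 95% for every state, measurement and $N$. In the setting of Theorem 3, $\nu$ grows like $\sqrt N$, so the rule eventually returns exactly the interval of [1].

### D. Quantum-state tomography for a qubit

Let $b$ and $e_n$ be the Bloch vectors of $\rho_{ML}$ and $E^{(n)}$. In Bloch coordinates the gradient of $f$ at $b$ is $gb$, with $g\ge0$, and $g=0$ if $|b|<1$. Then $\Lambda=2gQ$, and (8) has the matrix

$$\sum_n\frac{e_ne_n^{\mathsf T}}{(1+b\cdot e_n)^2}+\frac g{1+\epsilon}\,(1-bb^{\mathsf T})+\frac g\epsilon\,bb^{\mathsf T}.$$

When $\rho_{ML}$ is pure, formula (2) assigns zero variance to the radial direction. Here this direction has a positive variance.

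Some such correction is necessary. Take the six effects $(I\pm\sigma_k/2)/6$, $k=x,y,z$, and the true Bloch vector $(0,0,1-N^{-3/4})$. The unconstrained maximizer of $f$ has components $2(N_k^+-N_k^-)/(N_k^++N_k^-)$, where $N_k^\pm$ are the counts. By the central limit theorem it lies outside the unit ball with probability tending to $1/2$, and then $|b|=1$.

The Hessian of $-f$ is of order $N$ in all directions, and the gradient at the true state is $O_P(\sqrt N)$. Hence $b$ is within $O_P(N^{-1/2})$ of the north pole. When $|b|=1$, it follows that $1-b_z=O_P(1/N)$, and that $A=\sigma_z$ has $A_\parallel=O_P(N^{-1/2})$. So $\sigma_{ML}(A)=O_P(1/N)$, whereas the error is equivalent to $N^{-3/4}$. For every constant $z$, the interval $\pm z\sigma_{ML}(A)$ has limiting coverage at most $1/2$.

For a qubit at 95%, (5) gives $s\approx10.2$, including for heterodyne records. With the $N=4\cdot10^4$ trajectories of [1], a threshold $(d^2-1)\log N+\beta$ equals $34.8$. For the photon-counting experiment of [1], the adjoint states are diagonal in dimension 8, so $m=7$ and $s\approx16.5$.

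## III. Adaptation to Bayesian mean estimation

One may hope to avoid the failure of (2) by computing the Bayesian variance exactly. We now determine the factor that this requires.

Let the prior density $\mathbb P_0$ be continuous, positive and log-concave on $\mathcal D$, and put $\omega=\log(\max\mathbb P_0/\min\mathbb P_0)$. The flat prior has $\omega=0$, and a Gaussian prior proportional to $e^{-c\operatorname{Tr}\rho^2}$ has $\omega\le c$. As in [2], we use the mean $\langle A\rangle_{BM}$ and the centered variance $\sigma^2_{BM}(A)$ of $\operatorname{Tr}(\rho A)$ under the density proportional to $e^f\mathbb P_0$.

**Theorem 5.** *(a) For every data set, every $\rho\in\mathcal D$ with $\Delta(\rho)<\infty$, and every $A$,*

$$\big|\langle A\rangle_{BM}-\operatorname{Tr}(\rho A)\big|\le\big(d^2+\omega+\Delta(\rho)\big)\,\sigma_{BM}(A).\tag{12}$$

*(b) For each fixed $A$, the interval $\langle A\rangle_{BM}\pm z\,\sigma_{BM}(A)$ contains $\operatorname{Tr}(\bar\rho A)$ with probability at least $1-\delta$ if*

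$$z=\Big(1+\frac1d\Big)^2\Big(d^2+\omega+2d\big(1+\log(6/\delta)\big)\Big).\tag{13}$$

*(c) For the flat prior, there are a POVM, a state and an observable for which the coverage of this interval tends to zero as $N\to\infty$ whenever $z\le(d-1)^2$.*

For the flat prior and fixed $\delta$, the smallest universally valid factor is therefore $d^2+O(d)$. Already for a qutrit, the factor 2 can have vanishing coverage.

At $\rho=\rho_{ML}$, inequality (12) is a non-asymptotic form of the approximation $\rho_{BM}\approx\rho_{ML}$ of [1]. At $\rho=\bar\rho$, together with Theorem 1, it shows that the factor $d^2+\omega+s$ covers all observables at once. For a constant posterior density, (12) is the outer radius bound of Kannan, Lovász and Simonovits [17].

## IV. Concluding remarks

The asymptotic variance of [1] can be turned into a confidence interval valid for every rank and every $N$, using only the adjoint states and $\rho_{ML}$. Theorem 1 uses nothing beyond independence, (4), and the affine dependence of the probabilities on a parameter in a compact convex set. It therefore applies equally to process and detector tomography.

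Feedback within one trajectory is allowed, but independence between trajectories cannot simply be dropped. Measure $\sigma_z$ on copies of $I/2$ until $\Delta(\bar\rho)$ exceeds a given level, and then switch to the trivial measurement. By the law of the iterated logarithm this happens almost surely, so no $N$-independent threshold exists for adaptive protocols.

Three points remain open. We have not computed the constant of Theorem 4, and that theorem does not cover rank-deficient estimates. The explicit factor in (9) may also exceed the best possible one by $\sqrt2$ for large $d$.

## Appendix A: Subsampling argument underlying (7)

The $\ell_n$ depend only on the orthogonal projection of $\rho$ on $\mathcal V$. Let $K$ be the projection of $\mathcal D$. It is a compact convex set of dimension $m$, which we equip with Lebesgue measure. Each $\ell_n$ is affine, non-negative and not identically zero on $K$, so it is positive in the relative interior.

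Put $q=1-\lambda$. For $S\subset\{1,\dots,N\}$, define

$$p_S=q^{|S|}\lambda^{N-|S|},\qquad L_S=\prod_{n\in S}\ell_n,\qquad Z_S=\int_KL_S>0.$$

Thus $p_S$ is the probability of obtaining $S$ when each record is kept with probability $q$. We omit the subscript for the full set.

Condition on the records in $S$. By independence, Tonelli's theorem and (4), the conditional expectation of $Z$ is at most $Z_S$. Hence

$$\mathbb E\,[Z/Z_S]\le1.\tag{A1}$$

Next fix the data and any $\tau\in K$. Since $qK+\lambda\tau\subset K$,

$$Z\ge q^m\int_K\prod_n\big(q\ell_n(\rho)+\lambda\ell_n(\tau)\big)\,d\rho=q^m\sum_Sp_SZ_SL_{S^c}(\tau).\tag{A2}$$

The Cauchy–Schwarz inequality and (A2) give

$$\begin{aligned}\prod_n\Big(q+\lambda\sqrt{\ell_n(\tau)}\Big)^2&=\Big(\sum_Sp_S\sqrt{L_{S^c}(\tau)}\Big)^2\\&\le\Big(\sum_Sp_SZ_SL_{S^c}(\tau)\Big)\sum_S\frac{p_S}{Z_S}\ \le\ q^{-m}\sum_Sp_S\frac Z{Z_S}.\end{aligned}$$

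The last expression does not depend on $\tau$. Maximizing over $\tau$ and applying (A1) gives $\mathbb Ee^{W_\lambda(\bar\rho)}\le q^{-m}$. The arithmetic-geometric mean inequality $(q+\lambda\sqrt x)^2\ge x^\lambda$ gives $W_\lambda\ge\lambda\Delta$. This proves (7), and Markov's inequality gives the coverage of $\mathcal C_\lambda$.

Let $\varphi(u)=u-\log(1+u)$. Since $e^{\sqrt{2a}}\ge1+\sqrt{2a}+a$,

$$\varphi\big(\sqrt{2a}+a\big)\ge a\qquad(a\ge0).\tag{A3}$$

With $\lambda=1-m/s$, (7) yields $\mathbb P(\Delta(\bar\rho)>s)\le e^{-m\varphi(s/m-1)}$. By (A3) with $a=\beta/m$, this is at most $\delta$. ∎

## Appendix B: Matrix inequalities underlying (9)

By Theorem 1, it suffices to prove (9) with $\bar\rho$ replaced by any $\rho\in\mathcal C$. Put $X=\rho-\rho_{ML}$ and

$$y=\big(\|X\|_{\boldsymbol F}^2+2\operatorname{Tr}(\Lambda\rho)\big)^{1/2}.$$

Since $\sum_nu_n(X)=-\operatorname{Tr}(\Lambda\rho)$,

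$$\Delta(\rho)=\operatorname{Tr}(\Lambda\rho)+\sum_n\varphi(u_n(X)).$$

We first show $y\le r$, by the usual self-concordance estimate [18]. If $\kappa y=0$, then $y^2=2\Delta(\rho)\le2s$. Otherwise, note that

$$\frac{\varphi(u)}{u^2}=\int_0^1\frac{t\,dt}{1+tu}$$

decreases on $(-1,\infty)$ and is at most $1/2$ for $u\ge0$. As $u_n(X)\le\kappa y$, we obtain

$$s\ge\Delta(\rho)\ge y^2\,\frac{\varphi(\kappa y)}{(\kappa y)^2}.$$

The function $\varphi$ is strictly increasing on $[0,\infty)$. Thus (A3) with $a=\kappa^2s$ gives

$$\|X\|_{\boldsymbol F}\le y\le r.\tag{B1}$$

We have $X\le I$, and (B1) gives $\mu\operatorname{Tr}(X^2)\le r^2$. Hence $0\le\rho\le D$, where $D=\rho_{ML}+\epsilon I$. It follows that $\rho^{1/2}D^{-1}\rho^{1/2}\le I$, so $\rho D^{-1}\rho\le\rho$. Since $\Lambda^{1/2}X=\Lambda^{1/2}\rho$,

$$\operatorname{Tr}(\Lambda XD^{-1}X)=\operatorname{Tr}(\Lambda\rho D^{-1}\rho)\le\operatorname{Tr}(\Lambda\rho).$$

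The form (8) at $X$ is therefore at most $y^2\le r^2$. This proves (9).

If the data set is repeated $\Omega$ times, $\boldsymbol F$ and $\Lambda$ are multiplied by $\Omega$, while $\kappa$ and $\epsilon$ are $O(\Omega^{-1/2})$. As $\epsilon\downarrow0$, the form $\boldsymbol R_\epsilon/\Omega$ increases. Its limit is $\boldsymbol R/\Omega$ when $QXQ=0$. It is $+\infty$ otherwise, because $\Lambda$ is positive definite on the range of $Q$. The compact unit balls of these forms thus decrease to that of $\boldsymbol R/\Omega$, and their support functions converge. ∎

## Appendix C: Asymptotic expansion underlying (10)

Almost surely, $\rho_{ML}\to\bar\rho$ and $\boldsymbol F/N$ has a positive definite limit. For large $N$, the estimate is interior, so $\sum_nu_n=0$, and $\kappa=O(N^{-1/2})$.

Write $\rho=\rho_{ML}+X$ and $\tau=\rho_{ML}+Y$. We use

$$2\log(1-\lambda+\lambda e^{t/2})=\lambda t+\tfrac14\lambda(1-\lambda)t^2+O(|t|^3).$$

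Uniformly for bounded $\|X\|_{\boldsymbol F}$ and $\|Y\|_{\boldsymbol F}$, the expression maximized in (6) is then

$$\frac\lambda2\big(\|X\|_{\boldsymbol F}^2-\|Y\|_{\boldsymbol F}^2\big)+\frac{\lambda(1-\lambda)}4\|X-Y\|_{\boldsymbol F}^2+O(N^{-1/2}).$$

The quadratic part is strictly concave in $Y$, with maximum at $Y=-\frac{1-\lambda}{1+\lambda}X$. The exact expression is also concave in $Y$, so its maximizer stays bounded. Hence, uniformly on bounded sets,

$$W_\lambda(\rho_{ML}+X)=\frac\lambda{1+\lambda}\|X\|_{\boldsymbol F}^2+o(1).\tag{C1}$$

By convexity of $W_\lambda$, the set $\mathcal C_\lambda$ lies between two $\boldsymbol F$-balls centered at $\rho_{ML}$ with radii $c_\lambda+o(1)$. This is (10).

For $\lambda=1/d$ we have $-\log(1-\lambda)\le1/(d-1)$, so

$$c_\lambda^2\le(d+1)(d+1+\beta)\le(d+1+\beta/2)^2.$$

Finally, $\|\bar\rho-\rho_{ML}\|^2_{\boldsymbol F}$ converges in law to $\chi^2_m$, by asymptotic normality in a regular multinomial model. With (C1) and Fatou's lemma,

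$$\liminf_{N\to\infty}\mathbb Ee^{W_\lambda(\bar\rho)}\ge\Big(\frac{1+\lambda}{1-\lambda}\Big)^{m/2}=1+m\lambda+O(\lambda^2).$$

For small $\lambda$, this exceeds $(1-\lambda)^{-m'}$ if $m'<m$. ∎

## Appendix D: Normal approximation underlying (11)

Take $m=d^2-1$ and $\delta=\eta/4$. Constants in $O(\cdot)$ depend only on $z$ and $\eta$, and $C$ is taken large. Let $\mathcal G$ be the event $\{\nu\ge Cd^2,\ \Delta(\bar\rho)\le s\}$. By Theorem 1, restricting the event in (11) to $\mathcal G$ costs at most $\delta$. We may thus assume $\mathbb P(\mathcal G)>\delta$. We may also assume that $A$ is not a multiple of $I$.

*Localization.* On $\mathcal G$, the $\boldsymbol F$-ball of radius $\nu$ around $\rho_{ML}$ lies in $\mathcal D$. Hence $\pm B\le(\|B\|_{\boldsymbol F}/\nu)\rho_{ML}$ for all traceless $B$, and $\kappa\le1/\nu$. By (B1), $X=\bar\rho-\rho_{ML}$ satisfies $\|X\|_{\boldsymbol F}=O(d)$. So, for a deterministic $h=O(1/(Cd))\le1/2$,

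$$\|X\|_{\boldsymbol F}\le h\nu,\qquad\pm X\le h\rho_{ML},\qquad|u_n(X)|\le h.$$

In particular $\bar\rho>0$.

Define bounded linear forms on traceless operators by $\xi_n(B)=\operatorname{Tr}(BE^{(n)})/\operatorname{Tr}(\bar\rho E^{(n)})$. Applying (4) to $\bar\rho\pm B$, for small $B$, shows that they are centered. Put

$$\xi=\sum_n\xi_n,\qquad\hat V=\sum_n\xi_n\otimes\xi_n,\qquad V=\mathbb E\hat V.$$

On $\mathcal G$ we have $\sum_nu_n=0$ and $\xi_n=u_n/(1+u_n(X))$. Therefore

$$\xi=-\tilde{\boldsymbol F}X,\qquad\tilde{\boldsymbol F}=\sum_n\frac{u_n\otimes u_n}{1+u_n(X)},\tag{D1}$$

and the forms $\boldsymbol F$, $\tilde{\boldsymbol F}$ and $\hat V$ agree up to factors $1+O(h)$.

*The true state is far from the boundary.* Let $B_0$ minimize $\|B\|_V$ subject to $\bar\rho+B\in\partial\mathcal D$, and let $\bar\nu$ be the minimum. On $\mathcal G$, $\|X+B_0\|_{\boldsymbol F}\ge\nu$, so $\|B_0\|_{\hat V}\ge\nu(1-h)/(1+h)\ge\nu/3$. Taking expectations,

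$$\bar\nu^2=\mathbb E\|B_0\|_{\hat V}^2\ge\delta\,(Cd^2/3)^2.$$

Thus $V$ is positive definite, and we use coordinates in which it is the identity. If $|B|\le\bar\nu$, then $\bar\rho\pm B\ge0$, so $|\xi_n(B)|\le1$. Hence $|\xi_n|\le1/\bar\nu=O(1/(Cd^2))$ for every possible record.

*Conclusion.* We have $\mathbb E|\xi|^2=m$ and, in Frobenius norm,

$$\mathbb E\|\hat V-1\|^2\le\sum_n\mathbb E|\xi_n|^4\le m/\bar\nu^2.$$

Outside an event of probability $2\delta$, Markov's inequality gives $|\xi|=O(d)$ and $\|\hat V-1\|=O(1/(Cd))$. Rescale $A$ so that $B\mapsto\operatorname{Tr}(AB)$ is a unit vector $a$. On the remaining part of $\mathcal G$, (D1) yields

$$\operatorname{Tr}(AX)=-a\cdot\xi+O(1/C),\qquad\sigma_{ML}(A)=1+O(1/C).$$

The variable $a\cdot\xi$ is a sum of independent centered terms bounded by $1/\bar\nu$, with total variance 1. By the Berry–Esseen theorem, its distribution function is within $O(1/\bar\nu)$ of $\Phi$. The probability in (11) is thus at most $2\Phi(-z)+3\delta+O(1/C)$, which proves the claim for large $C$. ∎

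## Appendix E: Contractions underlying (12) and (13)

Let $M=d^2-1+\omega$. Fix a center $\rho_*\in\mathcal D$ and write $\rho_q=q\rho+(1-q)\rho_*$, with $0<q\le1$. Log-concavity and $q\le e^{q-1}$ give $\mathbb P_0(\rho_q)\ge q^\omega\mathbb P_0(\rho)$. Thus, for every function $g\ge0$,

$$\int_{\mathcal D}g(\rho)\,\mathbb P_0(\rho)\,d\rho\ge q^M\int_{\mathcal D}g(\rho_q)\,\mathbb P_0(\rho)\,d\rho.\tag{E1}$$

We may assume that $A$ is not a multiple of $I$. Let $x(\rho)=\operatorname{Tr}((\rho-\rho_*)A)$, with posterior mean $\bar x$ and standard deviation $\sigma>0$. Note that $x(\rho_q)=qx(\rho)$.

**Part (a).** Let $\rho_*$ be the state appearing in (12). Concavity of $f$ gives $e^{f(\rho_q)}\ge q^{\Delta(\rho_*)}e^{f(\rho)}$. Put $k=M+\Delta(\rho_*)$. By (E1), posterior averages satisfy $\langle w(x)\rangle\ge q^k\langle w(qx)\rangle$ for every non-negative polynomial $w$. Equality holds at $q=1$, so differentiation gives

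$$k\langle w(x)\rangle+\langle xw'(x)\rangle\ge0.$$

For $w(x)=(x-\bar x-\bar x/k)^2$, this reads $(k+2)\sigma^2\ge\bar x^2/k$. Hence $|\bar x|\le(k+1)\sigma$, which is (12).

**Part (b).** Take $\rho_*=\bar\rho$. By Prékopa's theorem, the posterior law of $x$ and its distribution function are log-concave. Every log-concave law on the line satisfies [19, Lemmas 5.4 and 5.7]

$$\Pr(x\le\bar x)\ge e^{-1},\qquad\Pr(|x-\bar x|\ge t\sigma)\le e^{1-t}\quad(t\ge0).\tag{E2}$$

Put

$$q=\frac d{d+1},\qquad\eta=\frac\delta6,\qquad t=M\log(1/q)+2\log(1/\eta)+2.$$

The factor (13) satisfies $z\ge t/(q(1-q))$.

Draw a subset $S$ with probability $p_S$, as in Appendix A, independently of the data. For a Borel set $J\subset\mathbb R$, define

$$Z_S(J)=\int_{\{\rho\in\mathcal D\,:\,x(\rho)\in J\}}L_S\,\mathbb P_0\,d\rho,$$

and write $Z(J)$ when all records are used. We have two bounds.

1. Suppose $J$ depends only on $S$ and on the records in $S$. As in (A1), the conditional mean of $Z(J)$ is at most $Z_S(J)$. So $Z(J)\le Z_S(J)/\eta$, except with probability $\eta$.
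2. Suppose $J$ depends only on the data. Since $L(\rho_q)=\sum_Sp_SL_S(\rho)$, (E1) gives $\sum_Sp_SZ_S(J)\le q^{-M}Z(qJ)$. So $Z_S(J)\le q^{-M}Z(qJ)/\eta$, except with probability $\eta$.

Let $a$ be the median of $x$ under the posterior built from the records in $S$. For a point $b$ of the grid $\{\pm q^j:j\in\mathbb Z\}$, let $H_b=\{x:x/b\le1\}$.

Apply the first bound to $\mathbb R$ and, if $a\ne0$, to the at most three sets $H_b$ with $q^3<b/a<1$. Apply the second to $J_0=\{x:|qx-\bar x|>t\sigma\}$ and, if $\bar x\ne0$, to $H_{b_0}$, where $b_0$ is the grid point with $q<b_0/\bar x\le1$. With probability at least $1-\delta$, all these inequalities hold. We show that they imply $|\bar x|\le z\sigma$.

Since $q^{-M}\eta^{-2}=e^{t-2}$, they give, with (E2),

$$\frac{Z_S(J_0)}{Z_S(\mathbb R)}\le e^{t-2}\,\frac{Z(qJ_0)}{Z(\mathbb R)}\le e^{-1}<\frac12.$$

The complement of $J_0$ is an interval, so it contains the median: $|qa-\bar x|\le t\sigma$.

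Suppose that $\bar x>z\sigma$; the case $\bar x<-z\sigma$ is symmetric. Then $|qa-\bar x|<q(1-q)\bar x$, which implies $q<qa/\bar x<1/q$. Therefore $q^3<b_0/a<1$, and both bounds apply to $H_{b_0}$. Let $G$ be the logarithm of the posterior distribution function of $x$. It is finite on $(0,\infty)$, because $x(\bar\rho)=0$. The two bounds give

$$G(b_0)-G(qb_0)\le t-2.\tag{E3}$$

On the other hand, (E2) gives $G(\bar x)-G(qb_0)\ge(\bar x-qb_0)/\sigma-2$. As $qb_0<b_0\le\bar x$ and $G$ is concave,

$$G(b_0)-G(qb_0)\ge\frac{(1-q)b_0}{\sigma}-2>q(1-q)z-2\ge t-2.$$

This contradicts (E3).

**Part (c).** Take $\bar\rho=|0\rangle\langle0|$ and $A=I-\bar\rho$. Let $B_1,\dots,B_{2d-2}$ be the operators $|0\rangle\langle j|+|j\rangle\langle0|$ and $i|0\rangle\langle j|-i|j\rangle\langle0|$, for $1\le j<d$. Use the POVM with effects $(I\pm B_l)/(4d-4)$.

The likelihood depends only on the vector $v$ with components $v_l=\operatorname{Tr}(\rho B_l)$. Up to a constant, the concave function $f/N$ converges almost surely, uniformly near $v=0$, to $\sum_l\log(1-v_l^2)/(4d-4)$. This limit has a strict maximum at $0$, so the posterior law of $v$ concentrates there.

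Given $v$, the posterior is uniform on the corresponding slice of $\mathcal D$. As $v\to0$, the indicators of these slices converge almost everywhere to that of the slice $v=0$, which has positive volume. The posterior therefore converges weakly to the uniform law on the block-diagonal states

$$(1-\operatorname{Tr}\tau)\oplus\tau,\qquad\tau\ge0,\quad\operatorname{Tr}\tau\le1.$$

The block $\tau$ has $k=(d-1)^2$ real coordinates. By homogeneity, $\operatorname{Tr}(\rho A)=\operatorname{Tr}\tau$ has distribution function $y^k$ on $[0,1]$. Its mean is $k/(k+1)$ and its variance is $k/((k+1)^2(k+2))$. Since $\operatorname{Tr}(\bar\rho A)=0$,

$$\frac{\langle A\rangle_{BM}-\operatorname{Tr}(\bar\rho A)}{\sigma_{BM}(A)}\longrightarrow\sqrt{k(k+2)}>(d-1)^2$$

almost surely. ∎
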